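# The practical step size of a kernel-based interior-point algorithm for absolute value equations: a linear lower bound and a matching upper bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Chalekh and Djeffal solve the absolute value equation $Ay-|y|=b$, $\sigma_{\min}(A)>1$, by a large-update interior-point algorithm whose kernel function has a parameter $p$. With $p=\frac12\log n$ and a short default step, one outer iteration costs $O(\sqrt n\log n)$ Newton steps. Their experiments use a two-sided ratio test instead. We show that the bound does not extend to this test with any fixed damping factor $\gamma\in(0,1)$. We study one outer iteration, started at an arbitrary strictly feasible point with proximity at most $\tau$, where $22n\le\tau=O(n)$. If $\gamma^2p\ge C_0\log p$, it can take $\Omega(\gamma^{10}n^{1-C/(\gamma^2p)})$ steps, even when $A$ is nearly a multiple of the identity. If $\gamma\le\frac14$ or $\sigma_{\min}(A)\ge3/(1-\gamma^2)$, we prove an upper bound whose exponent has the same form. Under this last condition, the worst case for fixed $\gamma$ and $p=\frac12\log n$ is $\Theta(n)$.

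**Key Words:** Absolute value equation, kernel function, primal-dual interior-point algorithm, ratio test, lower bound.

**Contents:** 1. Introduction. 2. Preliminaries and problem setting. 3. An AVE with a long inner loop. 4. Analysis of the algorithm. 5. Conclusion.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $y\in\mathbb R^n$ with
$$Ay-|y|=b. \tag{1.1}$$
It has a unique solution when the singular values of $A$ exceed 1 [8]. It is then equivalent to a monotone linear complementarity problem in the positive part $s$ and the negative part $x$ of $y$, so interior-point methods (IPMs) apply.

*Peng et al.* [10] and *Bai et al.* [2] showed that steep barrier functions improve the complexity bounds of large-update IPMs. *Chalekh and Djeffal* [4] applied this approach to (1.1) with the kernel function
$$\psi(t)=\frac{t^2-1}{2}+\frac{e^{(p-1)(1-t)}+t^{1-p}-2}{2(p-1)}. \tag{1.2}$$
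With their default step size, an outer iteration needs $O(p\,n^{(p+1)/(2p)})$ inner iterations. In their numerical section they use a practical step size, required only to be smaller than the minimum in
$$\alpha=\gamma\min\Big\{1,\ \min_i\Big|\frac{x_i}{\Delta x_i}\Big|,\ \min_i\Big|\frac{s_i}{\Delta s_i}\Big|\Big\},\qquad 0<\gamma<1. \tag{1.3}$$
We study the rule (1.3) with a fixed factor $\gamma$. Unlike the usual fraction-to-the-boundary rule, it limits the growth of the variables as well as their decrease.

Step rules based on a ratio test have a long history. *Kojima et al.* [6] gave such rules for the classical primal-dual direction, one of them with an $O(nL)$ iteration bound for input length $L$. For affine scaling, fractions up to $2/3$ give convergence [12] and the fraction $0.999$ can fail [9], while chaotic primal-dual iterations are studied in [3]. Among lower bounds, *Todd and Ye* [11] proved that long-step methods can need order $n^{1/3}$ iterations to reduce the gap by a constant factor. The constructions of [1,5] use winding central paths and count iterations over many reductions of the gap. We know of no published bound that determines the cost of (1.3) for a steep kernel.

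Our objective is to determine how far the bound of [4] extends to this rule. Let $N$ be the worst-case number of inner iterations in one outer iteration, with a fixed update parameter and a threshold $22n\le\tau=O(n)$. For fixed $\gamma$ and all sufficiently large $p$, we prove
$$\big\lfloor c_\gamma\, n^{1-C/(\gamma^2p)}\big\rfloor\ \le\ N\ \le\ C_\gamma\, n^{1-1/(16\gamma^2p)} .$$
The lower bound holds for every $\gamma$. The upper bound requires $\gamma\le\frac14$ or $\sigma_{\min}(A)\ge3/(1-\gamma^2)$. Thus increasing $p$ drives the exponent to $\frac12$ with the default step, but to $1$ with the practical step. For $p=\frac12\log n$ we also locate the transition, up to a factor of order $\sqrt{\log p}$, at $\gamma\approx p^{-1/2}$.

The lower bound rests on a simple mechanism. A steep kernel mainly moves the coordinates with the smallest products $x_is_i$. When a group of them rises by a relative amount of order $\gamma$, the matrix can push another group down by an amount of order $\gamma^2$. If $\gamma^2p$ is large, that group dominates the next step, and the process repeats. We use two familiar devices: repetition of coordinates, as in [5], and the backward choice of preimages along a prescribed itinerary, as in one-dimensional dynamics [7].

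Section 2 describes the algorithm and one of its steps. Section 3 constructs the example. Section 4 proves the upper bound and combines the two results. Section 5 concludes.

Products and scalar functions of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $t_+=\max\{t,0\}$. A superscript $+$ marks the value after a step.

## 2. Preliminaries and problem setting

**Assumption 1.** *We have $\sigma_{\min}(A)>1$, $p\ge2$, $0<\theta<1$, $0<\gamma\le\bar\gamma<1$ and $22n\le\tau\le\bar\tau n$.*

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\theta,\bar\gamma,\bar\tau$ and, in Section 3, on a prescribed number $\sigma>1$.

A pair $(x,s)>0$ is *strictly feasible* if $A(s-x)-(s+x)=b$. For $\mu>0$ put
$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad g(t)=-\psi'(t)/t,\qquad q=p+1.$$
The search direction of [4] is the unique solution of
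$$A(\Delta s-\Delta x)=\Delta s+\Delta x,\qquad \frac{\Delta x}{x}+\frac{\Delta s}{s}=g(v). \tag{2.1}$$

**Definition 2.1.** An *outer iteration* starts from a strictly feasible pair and a number $\mu>0$ with $\Psi(v)\le\tau$. It replaces $\mu$ by $(1-\theta)\mu$. Then, while $\Psi(v)>\tau$, it performs the *inner iteration* $(x,s)\leftarrow(x,s)+\alpha(\Delta x,\Delta s)$ given by (2.1) and (1.3).

**Remark 2.1.** The per-iteration bound of [4] holds for all these starting states. The algorithm there also sets $\mu=x^Ts/n$ before its very first outer iteration. We do not impose this normalization, and the starting state of our example does not satisfy it.

We have $\psi\ge0$, and $g(t)$ has the sign of $1-t$. Since $e^{1-t}\le1/t$,
$$\tfrac12t^{-q}\le1+g(t)\le\max\{t^{-q},t^{-p}\}, \tag{2.2}$$
$$\frac{t^2}2+\frac{t^{1-p}}{2(p-1)}-\frac32\le\psi(t)\le\frac{t^2}2+t^{1-p}. \tag{2.3}$$

By scaling $b,x,s$ we may take $\mu=\frac14$ in the inner loop. With $y=s-x$ and $z=s+x$, we then have $v^2=z^2-y^2$. Write $y=v\sinh u$ and $z=v\cosh u$. Define $h$ and $d$ by
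$$h=\tfrac\alpha2g(v),\qquad \alpha\Delta s/s=h+d,\qquad \alpha\Delta x/x=h-d.$$
Then
$$y^+=(1+h)y+dz,\qquad z^+=(1+h)z+dy,\qquad (v^+)^2=v^2\big((1+h)^2-d^2\big), \tag{2.4}$$
and $d=(1+h)\tanh(u^+-u)$. The second equation of (2.1) is equivalent to each of
$$zz^+-yy^+=(1+h)v^2,\qquad v^+\cosh(u^+-u)=(1+h)v. \tag{2.5}$$
The rule (1.3) is equivalent to
$$\max\big\{\alpha,\ \max_i(|h_i|+|d_i|)\big\}=\gamma. \tag{2.6}$$

**Lemma 2.1.** *Put $\omega=(d^2-h^2)_+$. In every inner iteration,*
$$\sum_iv_i^2(h_i^2-d_i^2)\ge0,\qquad \sum_iv_i^2\omega_i\le\sigma_{\min}(A)^{-2}\sum_iv_i^2h_i^2 .$$

**Proof:** By (2.4), $v^2(h^2-d^2)=(z^+-z)^2-(y^+-y)^2$. Hence $\sum v_i^2\omega_i\le\|y^+-y\|^2$. As $z^+-z=A(y^+-y)$,
$$\sum v_i^2h_i^2-\sum v_i^2\omega_i\ \ge\ \sum v_i^2(h_i^2-d_i^2)\ \ge\ (\sigma_{\min}(A)^2-1)\|y^+-y\|^2 .$$
Both claims follow. □

The next lemma lets us design the iterates first and the matrix afterwards.

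**Lemma 2.2.** *Let $\sigma>1$. Suppose that vectors $z^k>|y^k|$ and numbers $\alpha_k>0$ satisfy (2.5) and (2.6) at each step, where $(v^k)^2=(z^k)^2-(y^k)^2$. Suppose also that*
$$y^k=Bz^k+b_0\ \text{ for all }k,\qquad \|B\|\le\tfrac12(\sigma+1)^{-2}.$$
*Then there is an AVE with $\|A-(\sigma+1)I\|\le1$ on which consecutive steps (2.1), (1.3), with fixed $\mu$, have the scaled vectors $v^k$.*

**Proof:** Put $\kappa=1/(\sigma+1)$, $A=(I+\kappa B)(\kappa I+B)^{-1}$ and $b=(A-\kappa I)b_0$. Then
$$\|A-\kappa^{-1}I\|=(\kappa^{-1}-\kappa)\,\|B(\kappa I+B)^{-1}\|\le1 .$$
Take $x^k=(1-\kappa)(z^k-y^k)/2$, $s^k=(1+\kappa)(z^k+y^k)/2$ and $\mu=(1-\kappa^2)/4$. Since $s^k-x^k=y^k+\kappa z^k$ and $s^k+x^k=z^k+\kappa y^k$, these pairs are strictly feasible. Their scaled vectors are $v^k$. The factors $1\pm\kappa$ do not affect relative changes, so (2.5) and (2.6) give (2.1) and (1.3). □

## 3. An AVE with a long inner loop

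Fix $\sigma>1$, assume $\gamma^2p\ge C_0\log p$, and put
$$\eta=c_0\gamma^2,\qquad \xi=e^{-p\eta/20},\qquad J=\lfloor\gamma/(2\eta)\rfloor .$$
We choose $c_0$ sufficiently small and then $C_0$ sufficiently large. Until Theorem 3.1, the constants $c,C$ do not depend on these choices. We may assume $J\ge10$ and $\gamma^{-2}\le\eta^{-1}\le p$. Moreover $\xi\le p^{-c_0C_0/20}$, so $\xi$ times any fixed power of $p$ is as small as we wish.

The run has a *descent phase* at times $-K\le k\le0$ and a *main phase* at times $0\le k\le2T$. Step $k$ leads from time $k$ to time $k+1$. There are four kinds of coordinates:

- *signals* carry the chain reaction;
- *blockers* enforce the step sizes of the main phase;
- the *ballast* keeps $\Psi>\tau$ during the descent;
- one *brake* adjusts the length of the descent.

### 3.1. The schedule

Let $L=\lceil20\log n/(p\eta)\rceil$. We shall obtain at least
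$$\Big\lfloor \frac{\eta^5n}{2\cdot16^L}\Big\rfloor \tag{3.1}$$
inner iterations. We may therefore assume $8^L\le\eta^5n/2$, since otherwise (3.1) is zero. Let $G\ge1$ be the largest power of two with $(8G)^L\le\eta^5n/2$. Put $R=4G$ and $m=\lfloor\eta^2n/R^L\rfloor$. Then
$$G^L>\frac{\eta^5n}{2\cdot16^L},\qquad R\le n^{1/L}\le\xi^{-1},\qquad m\ge2^L\eta^{-3}. \tag{3.2}$$

A *round* is a pair (level, weight). Let $W_L$ consist of $G$ copies of the round $(L,1)$. For $1\le\ell<L$, let $W_\ell$ consist of $G$ copies of the block
$$(\ell,R^{L-\ell}),\quad W_{\ell+1},\quad(\ell,2R^{L-\ell-1}),\ (\ell,4R^{L-\ell-1}),\ \dots,\ (\ell,R^{L-\ell}),$$
in whose last part the weights double. Write $W_1=(\ell_t,w_t)_{0\le t<T}$.

Each $W_\ell$ begins and ends with $(\ell,R^{L-\ell})$. Therefore
$$T\ge G^L,\qquad \ell_0=1,\qquad |\ell_{t+1}-\ell_t|\le1,\qquad w_{t+1}\le2w_t,\qquad w_t\ge R^{L-\ell_t-1}.$$
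A copy of $W_\ell$ contains at most $RG^{i+1}$ rounds of level $\ell+i$, and their total weight is at most $3G^{i+1}R^{L-\ell-i}$. Summing over $i$ gives
$$\sum_{t\in W_\ell}2^{\ell_t-\ell}w_t\le2R^{L-\ell+1}. \tag{3.3}$$

Round $t$ occupies steps $2t$ and $2t+1$. We prescribe
$$j_{2t}=2\ell_t,\qquad j_{2t+1}=2\ell_t-1,\qquad \alpha_k=e^{-q\eta j_k}\quad(0\le k<2T).$$
Note that $j_k\ge1$ and $j_{k+1}\ge j_k-1$.

**Lemma 3.1.** *Let $P\ge0$ be an integer and let $\mathcal I$ be an interval of steps on which $j_k>P$. Then $\sum_{k\in\mathcal I}\xi^{10(j_k-P)}\le\xi$. In particular $\sum_{k\ge0}\alpha_k\le\xi$.*

**Proof:** The rounds that meet $\mathcal I$ are consecutive and have level at least $\ell=\lfloor P/2\rfloor+1$. They therefore lie in one copy of $W_\ell$. The steps with $j_k=P+r$ belong to distinct rounds of one level, which is at most $\ell+r-1$. There are at most $R^{r+1}\le\xi^{-2r}$ of them. The sum is thus at most $\sum_{r\ge1}\xi^{8r}\le\xi$. For the last claim take $P=0$. □

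### 3.2. Two kinds of preimages

Define the *depth* of a number $v>0$ by $D(v)=-\eta^{-1}\log v$. Put $F_k(v)=(1+h)v$, where $h=\alpha_kg(v)/2$. By (2.2),
$$|h|\le e^{-q\eta(j_k-D(v)_+)},\qquad\text{and}\qquad h\ge10\ \text{ if }D(v)=j_k+\tfrac18. \tag{3.4}$$

**Lemma 3.2.** *Let $v^+>0$.*

*(a) If $j_k-J-1\le D(v^+)\le j_k-\frac12$, then $F_k(v)=v^+$ has a solution with $|D(v)-j_k|\le\frac18$ and $0<h<\gamma$.*

*(b) If $D(v^+)_+\le j_k-r+\frac14$ for an integer $r\ge1$, then $F_k(v)=v^+$ has a solution with $|D(v)-D(v^+)|\le\xi^{10r}$ and $|h|\le\xi$.*

We call these solutions the *jump preimage* and the *idle preimage*.

**Proof:** (a) By (3.4), $F_k<v^+$ at depth $j_k-\frac18$, and $F_k>v^+$ at depth $j_k+\frac18$. So there is a solution in between. It satisfies $1<1+h\le e^{(J+2)\eta}\le e^{0.6\gamma}<1+\gamma$.

(b) On the interval $|D(v)-D(v^+)|\le\xi^{10r}$, (3.4) gives $|h|\le\xi^{12r}$. Hence $|D(F_k(v))-D(v)|\le\xi^{10r}$ there. Apply the intermediate value theorem on this interval. □

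### 3.3. The signals

For each round $t$ we construct three scalar trajectories $(v^k,u^k)_{0\le k\le2T}$ that satisfy (2.5). We call them types 1, 2 and 3, and repeat each in $m_t=mw_t$ coordinates. We work backward in time. Unless stated otherwise $u^k=0$, so that (2.5) reads $F_k(v^k)=v^{k+1}$.

**After round $t$.** The three types coincide at the times $k\ge2t+2$. Define integers
$$P_{2t+2}=2\ell_t-J,\qquad P_{k+1}=\min\{P_k,\ j_k-1\}.$$
Since $j_{k+1}\ge j_k-1$, we always have $P_k\le j_k$. Start from $D(v^{2T})=P_{2T}$. Take the jump preimage at step $k$ if $P_k=j_k$. Otherwise take the idle preimage with $r=j_k-(P_k)_+$.

A jump preimage has $|D(v^k)-P_k|\le\frac18$. Along consecutive idle steps $P_k$ is constant, and by Lemma 3.1 this error grows by at most $\xi$ in total. The error therefore stays below $\frac14$, which justifies every use of Lemma 3.2.

**During round $t$.** At step $2t+1$, type 1 takes the idle preimage, and types 2 and 3 take one and the same jump preimage. At step $2t$, types 1 and 3 take jump preimages, and type 2 takes the idle preimage. Both idle preimages use $r=1$. With $\ell=\ell_t$, the depths lie in the following ranges.

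| Type | Time $2t$ | Time $2t+1$ |
|---|---|---|
| 1 | $2\ell\pm\frac18$ | $2\ell-J\pm\frac14$ |
| 2 | $2\ell-1\pm\frac14$ | $2\ell-1\pm\frac18$ |
| 3 | $2\ell\pm\frac18$ | equal to type 2 |

**Before round $t$.** For $t'<t$ put $P(t')=2\min\{\ell_{t'},\dots,\ell_t\}-6$. Call $t'$ a *carrier* of $t$ if
$$t'=t-1\qquad\text{or}\qquad\ell_{t'}<\min\{\ell_{t'+1},\dots,\ell_t\}.$$
We arrange that $D(v^{2t'})$ equals $P(t')$ when $t'$ is a carrier, and is within $\xi$ of $P(t')$ otherwise.

If $t'$ is not a carrier, then $P(t')=P(t'+1)$. We take two idle preimages with $r=j_k-P(t')_+$, and Lemma 3.1 again bounds the accumulated error.

If $t'$ is a carrier, the depth already chosen at time $2t'+2$ exceeds $P(t')$ by an amount in $[1,8.25]$. Fix $D(v^{2t'})=P(t')$ and put $u^{2t'+1}=U\ge0$. Then (2.5) requires
$$v^{2t'+1}=\frac{F_{2t'}(v^{2t'})}{\cosh U},\qquad v^{2t'+2}=\frac{F_{2t'+1}(v^{2t'+1})}{\cosh U}.$$
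Let $r=\eta^{-1}\log\cosh U$ range over $[0,4.2]$. Since $P(t')\le j_{2t'+1}-5$, (3.4) gives $|h|\le\xi^{10}$ in both steps. So the resulting depth is $P(t')+2r+O(\xi)$. By continuity, some $U\le C\sqrt\eta$ produces the required value of $v^{2t'+2}$. In these two steps $|d|\le C\sqrt{c_0}\,\gamma\le\gamma/2$.

This completes the signals in the main phase. All of them satisfy $|h|+|d|<\gamma$. With $f_t=e^{-2\ell_t\eta}$, the only nonzero values of $y$ for a signal of round $t$ satisfy
$$|y^{2t'+1}|\le C\sqrt\eta\,f_{t'},\qquad t'\text{ a carrier of }t. \tag{3.5}$$
The three types agree at time $2t-2$ when $t\ge1$, and we make the same choices for them at all earlier times. At time $0$ every signal has $y=0$ and depth in $[-5,3]$.

**Lemma 3.3.** *There are linear functionals $\varphi_k$, $0\le k<2T$, with*
$$\varphi_k(z^l)=\delta_{kl}\qquad(0\le l\le2T).$$
*The functionals $\varphi_{2t}$ and $\varphi_{2t+1}$ are combinations, with coefficient sum zero, of the averages over the three types of round $t$. Their coefficients are at most $C/(\eta f_t)$ and $C/(\gamma f_t)$ in modulus, respectively.*

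**Proof:** Let $\bar z_1,\bar z_2,\bar z_3$ be the three averages. They agree at the times $l\le2t-2$ and $l\ge2t+2$. They also agree at time $2t-1$, where $z=v\cosh U=F_{2t-2}(v^{2t-2})$.

By the table, $\bar z_2-\bar z_3$ is at least $c\eta f_t$ at time $2t$ and is zero at time $2t+1$. Normalizing it gives $\varphi_{2t}$. The difference $\bar z_1-\bar z_3$ is $O(\eta f_t)$ at time $2t$ and at least $c\gamma f_t$ at time $2t+1$. Subtracting a bounded multiple of $\bar z_2-\bar z_3$ and normalizing gives $\varphi_{2t+1}$. □

### 3.4. The blockers, the ballast and the brake

Let $V$ be a sufficiently large constant, depending only on $\theta$ and $\bar\gamma$.

**Blockers.** For each $k=0,\dots,2T-3$ we add one coordinate. It has $v^0=V$, $u^{k+1}=U$, $u^{k+2}=U/2$, and $u=0$ at all other times of the main phase. It is defined forward by (2.5), and $U>0$ is chosen so that $|h|+(1+h)\tanh U=\gamma$ at step $k$.

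As long as $v\ge2$ we have $-\alpha_l/2\le h<0$ at step $l$, and hence $\tanh U\le\gamma$. By Lemma 3.1, $v$ stays above $\frac12V(1-\bar\gamma^2)^{3/2}\ge2$. In steps $k+1$ and $k+2$ we have $|d|\le\tanh(U/2)\le(1-c)\gamma$. Thus this coordinate has $|h|+|d|=\gamma$ at step $k$ and $|h|+|d|<\gamma$ at every other step. Also $|y|\le C$.

By (3.3), the signals, the blockers and the brake number at most $6mR^L+4R^L+1\le11\eta^2n$. The remaining $n_b\ge n/2$ coordinates form the ballast.

**Ballast and brake.** Put $\Theta=-\frac12\log(1-\theta)$ and $\Lambda(\alpha)=-\log(1-\alpha/2)$, so that $\alpha/2\le\Lambda(\alpha)\le\alpha$. Let $K$ be the least integer with $(K-1)\Lambda(\gamma)\ge\Theta-\eta$. Then $2\le K\le C/\gamma$.

Define $\beta_\circ>1$ by $n_b\psi(\beta_\circ)=\tau-\eta n$. By (2.3), $6\le\beta_\circ\le C$. All ballast coordinates have $y=0$ and a common value $z=\beta_k$, defined forward by (2.5) from $\beta_{-K}=e^\Theta\beta_\circ$.

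The brake starts with $v^{-K}=V$. For a parameter $Y\ge0$ it has
$$y^k=Y(1-\beta_k/\beta_{-K})\qquad(-K\le k\le2T), \tag{3.6}$$
and its $d$ and $z$ are determined forward by (2.4). For $-K\le k<0$ we let $\alpha_k$ be the step size that (2.6) gives for the ballast and the brake alone.

**Lemma 3.4.** *There is $Y\in[0,C]$ such that*
$$\sum_{k=-K}^{-2}\Lambda(\alpha_k)=\Theta-\eta,\qquad\alpha_{-1}\ge10\eta .$$
*In the main phase, the ballast and the brake satisfy $|h|+|d|<\gamma$.*

**Proof:** During the descent the brake has $v\ge(1-\gamma)^KV\ge3$. Up to time $-1$ the ballast has $\beta_k\ge\beta_\circ/2\ge3$, by the choice of $K$. So both have $-\alpha/2\le h\le-\alpha/4$. Substituting (3.6) in (2.4) shows that $dz/Y$, for the brake and $Y>0$, is a convex combination of these two values of $|h|$. Hence
$$\frac{\alpha Y}{4z}\le d\le\frac{\alpha Y}{2z}. \tag{3.7}$$

The sum in the lemma is continuous in $Y$. For $Y=0$ it equals $(K-1)\Lambda(\gamma)\ge\Theta-\eta$. In the first two steps the brake has $z\le2V$. So for a sufficiently large constant $Y$, (3.7) makes these two step sizes at most $\frac14\min\{\gamma,\Theta\}$. The sum is then at most $\Theta/4$ if $K=2$, and at most $(K-2)\Lambda(\gamma)$ if $K\ge3$. Both are less than $\Theta-\eta$, so some intermediate $Y$ gives equality.

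For this $Y$ we have $\beta_{-1}/\beta_{-K}\le e^{-(\Theta-\eta)/4}$. At time $-1$ the brake therefore has $z\ge y\ge cY$, and (3.7) gives $\alpha_{-1}\ge c\gamma\ge10\eta$.

Finally, $\beta_{-1}\ge\beta_\circ$, so both coordinates have $v\ge3$ at time $0$. Inequality (3.7) remains valid while both have $v\ge2$, and gives $|h|+|d|\le C\alpha_k$. Since $\sum_{k\ge0}\alpha_k\le\xi$, this persists throughout the main phase. □

### 3.5. The matrix

For each signal or blocker $i$, let row $i$ of $B$ be
$$\sum_{k=1}^{2T-1}y_i^k\,\varphi_k .$$
The ballast rows are zero. The brake row is $-Y/\beta_{-K}$ times the average over the ballast. The vector $b_0$ has the entry $Y$ at the brake and is zero elsewhere. By Lemma 3.3 and (3.6), $y^k=Bz^k+b_0$ for $0\le k\le2T$.

**Lemma 3.5.** $\|B\|\le C\sqrt{c_0}$.

**Proof:** Let $\zeta\in\mathbb R^n$, and let $\zeta_t$ be its restriction to the signals of round $t$. By (3.5) and Lemma 3.3, a signal $i$ of round $t$ satisfies
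$$|(B\zeta)_i|\le C\sqrt{c_0}\sum_{t'\text{ carrier of }t}\frac{\|\zeta_{t'}\|}{\sqrt{m_{t'}}}.$$
The carriers other than $t-1$ have distinct levels below $\ell_t$, so $\sum_{t'}2^{\ell_{t'}-\ell_t}\le3$. The Cauchy–Schwarz inequality gives
$$\sum_{i\text{ signal}}(B\zeta)_i^2\le Cc_0\sum_{t'}\frac{\|\zeta_{t'}\|^2}{w_{t'}}\sum_{t\text{ carried by }t'}2^{\ell_t-\ell_{t'}}w_t .$$
If $\ell_{t'+1}\le\ell_{t'}$, then $t'$ carries only $t'+1$, and the inner sum is at most $2w_{t'}$. Otherwise $t'$ opens a block and carries exactly the following copy of $W_{\ell_{t'}+1}$. The inner sum is then at most $4w_{t'}$ by (3.3). So the signal rows have norm at most $C\sqrt{c_0}$.

Each blocker row contains two functionals with bounded coefficients, and each functional occurs in at most two such rows. Functionals of different rounds have disjoint supports. By (3.2), the blocker rows thus have norm at most $Ce^{2L\eta}/(\eta\sqrt m)\le C\sqrt\eta$. The brake row has norm at most $C/\sqrt n\le C\sqrt\eta$. □

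### 3.6. The starting point and the lower bound

It remains to extend the signals and the blockers through the descent. Put $\pi_0=1$ and $\pi_k=(1-\alpha_k/2)\pi_{k+1}$ for $k<0$. By Lemma 3.4, $c\le\pi_k\le e^{-5\eta}$ for $k<0$.

**Lemma 3.6.** *The signals and the blockers extend to $-K\le k<0$ so that (2.5) and $y^k=Bz^k+b_0$ hold, and*
$$|y_i^k|\le\xi^2,\qquad|z_i^k-z_i^0/\pi_k|\le CK\xi^4 . \tag{3.8}$$

**Proof:** First consider one coordinate with a prescribed history $|y^k|\le\xi^2$. The first equation in (2.5) reads
$$z^+=\Big(1-\frac\alpha2\Big)z+\mathcal E,\qquad\mathcal E=\frac{yy^+-(1-\frac\alpha2)y^2+\frac\alpha2(1+g(v))v^2}{z}.$$
So we must solve
$$\pi_kz^k=z^0-\sum_{l=k}^{-1}\pi_{l+1}\,\mathcal E_l(z^l,y^l,y^{l+1}),\qquad-K\le k<0 .$$
We have $e^{2\eta}\le z^0/\pi_k\le C$. Within distance $\xi$ of these values $v\ge e^\eta$, so $0<1+g(v)\le\xi^{20}$ and $|g'(v)|\le2p\xi^{20}$. Hence $|\mathcal E|\le C\xi^4$ and $\|\nabla\mathcal E\|\le C\xi^2$ there. The contraction principle gives a solution satisfying (3.8). It also shows that two coordinates with the same $z^0$ satisfy
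$$\max_k|z^k-\tilde z^k|\le CK\xi^2\max_k|y^k-\tilde y^k|. \tag{3.9}$$

The rows of $B$ for round $t$ involve only earlier rounds. We can therefore treat the rounds in increasing order, prescribing their $y^k$ by these rows. Let $\epsilon_t$ be the largest value of $f_t|\varphi_l(z^k)|$ over $k<0$ and $l\in\{2t,2t+1\}$, $l\ne0$. We claim that $\epsilon_t\le2^{-t}\xi^3$.

Round $0$ has $y=0$. Since $\varphi_1(z^0)=0$, linearity and (3.8) give $\epsilon_0\le CK\xi^4/\gamma\le\xi^3$.

Let $t\ge1$ and assume the claim for the earlier rounds. By (3.5), round $t$ has $|y^k|\le C\sum_{t'<t}\epsilon_{t'}\le\xi^2$. Its three types have the same $z^0$, and their rows differ only in the coefficient of $\varphi_{2t-1}$. So (3.9) and Lemma 3.3 give $\epsilon_t\le C\eta^{-1}K\xi^2\epsilon_{t-1}\le\epsilon_{t-1}/2$. This proves the claim.

The blockers are treated last, since no row of $B$ involves them. As $\ell_t\le t+1$, they have $|y^k|\le C\max_t\epsilon_t/f_t\le\xi^2$. □

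**Theorem 3.1.** *Let $\sigma>1$, and let the parameters satisfy Assumption 1. There are $C_0,C,c>0$, depending only on $\sigma,\theta,\bar\gamma,\bar\tau$, with the following property. If $\gamma^2p\ge C_0\log p$, then for every $n\ge2$ there is an AVE with $\|A-(\sigma+1)I\|\le1$ on which some outer iteration has at least*
$$\big\lfloor c\,\gamma^{10}\,n^{1-C/(\gamma^2p)}\big\rfloor$$
*inner iterations.*

**Proof:** Consider the steps $k=-K,\dots,2T-3$.

*The step sizes.* In the descent, (3.8) shows that the signals and the blockers have $|h|+|d|\le\gamma/2+C\xi^2<\gamma$. So (2.6) holds by the definition of $\alpha_k$. In the main phase it holds because of the blockers. By Lemmas 3.5 and 3.6, Lemma 2.2 applies when $c_0$ is small.

*The starting point.* Before the update of $\mu$, the scaled vector is $e^{-\Theta}v^{-K}$. Its ballast entries equal $\beta_\circ$. By Lemma 3.4, $e^{-\Theta}/\pi_{-K}\in[e^{4\eta},2]$. So (3.8) and the choice of $V$ put all its other entries in $[1,C]$. Its proximity is at most $\tau-\eta n+C\eta^2n\le\tau$.

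*The loop does not stop.* At the times $k\le-1$ we have $\beta_k\ge e^\eta\beta_\circ$. Since $t\psi'(t)\ge30$ for $t\ge6$,
$$\Psi\ge\tau-\eta n+30\eta n_b>\tau .$$
At the times $2t$ and $2t+1$, the type 3 signals of round $t$ have depth at least $7\ell_t/8$. By (2.3), each contributes at least $\xi^{-10\ell_t}$ to $\Psi$. Their number is
$$m_t\ge\tfrac12\eta^2nR^{-\ell_t-1}\ge\tfrac12\eta^2n\,\xi^{2\ell_t}.$$
Hence $\Psi\ge\frac12\eta^2\xi^{-8}n>\tau$.

The inner loop therefore makes at least $K+2T-2\ge G^L$ steps, which gives (3.1) by (3.2). Finally, $16^L\le16\,n^{60/(p\eta)}$ and $\eta=c_0\gamma^2$. □

**Remark 3.1.** Whenever $\alpha_k<\gamma$ in this run, the maximum in (2.6) is attained by a decreasing variable $x_i$. So Theorem 3.1 also holds for the usual one-sided rule, in which the minima in (1.3) run only over the negative components of the direction.

**Remark 3.2.** These equations are easy. All singular values of $A$ lie in $[\sigma,\sigma+2]$, and the iteration $y\leftarrow A^{-1}(|y|+b)$ reduces the error by a factor of at least $\sigma$ per step.

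## 4. Analysis of the algorithm

We now bound the length of an arbitrary outer iteration. The example shows that $\Psi$ need not decrease, so we use two other potentials.

**Assumption 2.** *Either $\gamma\le\frac14$ or $\sigma_{\min}(A)\ge3/(1-\gamma^2)$.*

### 4.1. Sum of the step sizes

**Lemma 4.1.** *Under Assumption 1, $S:=\|v\|^2\le Cn$ throughout the inner loop, and the step sizes of the loop sum to at most $C$.*

**Proof:** Put $Q=\sum(v_i-2)_+^2$, so that $S\le2Q+8n$. By (2.3), $Q\le Cn$ just after the update of $\mu$.

We have $v^+\le(1+h)v$. So $v_i\le2$ implies $v_i^+\le2$, while $v_i>2$ implies $h_i\le-3\alpha/8$. Therefore $Q^+\le(1-\alpha/2)Q$, which proves the first claim.

Put $Z=\frac12\sum v_i^{1-p}$. By (2.4), Lemma 2.1 and (2.2), $S^+\ge S+\alpha(Z-S)$. By (2.3), $\Psi\le S/2+2Z$. Hence each step decreases $5Q-S$ by at least
$$\alpha\big(\tfrac52Q+Z-S\big)\ge\alpha\big(\tfrac14S+Z-10n\big)\ge\alpha\big(\tfrac12\Psi-10n\big)\ge\alpha n .$$
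Since $|5Q-S|\le Cn$, the second claim follows. □

### 4.2. Decrease of a flatter barrier

Put
$$\lambda=\min\Big\{p-1,\ \frac1{8\gamma^2}\Big\},\qquad a=\frac\lambda2,\qquad\Phi=\sum_iv_i^{-\lambda}.$$
Call a step *short* if $\alpha\le\gamma^2/20$, and *long* otherwise. In every step, $h_i\le\gamma$, $\alpha\le\gamma$ and (2.2) give
$$v_i^{-q}\le6\gamma/\alpha. \tag{4.1}$$

**Lemma 4.2.** *Under Assumptions 1 and 2, every short step satisfies*
$$\Phi^+\le\Phi-c\,a\gamma^5\alpha^{-\lambda/q}+Ca\alpha n .$$

**Proof:** Define $\rho<1$ by $\alpha\rho^{-q}=6\gamma^2$. Put
$$E_i=\rho^{-\lambda-2}v_i^2h_i^2,\qquad E=\sum_iE_i,\qquad\Gamma=\max\{2\gamma+\tfrac1{16},\ 6\gamma^2\}.$$
We use $a\gamma^2\le\frac1{16}$, $\lambda+2\le q$, and the inequalities
$$(v^+/v)^2\ge1+2h-\omega,\qquad1-(1+t)^{-a}\ge\frac{at}{1+t+at}\quad(t\ge0).$$

*Coordinates with $v_i\le\rho$.* By (2.2), $h_i\ge\gamma^2\ge\omega_i$, so $(v_i^+/v_i)^2\ge1+h_i$. Since $h_i\le\gamma$, the term $v_i^{-\lambda}$ decreases by at least
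$$\frac{v_i^{-\lambda}ah_i^2}{\gamma(1+\gamma+a\gamma)}\ge\frac{aE_i}\Gamma .$$

*Coordinates with $v_i>\rho$.* Write $1+2h_i-\omega_i=(1+2h_i)(1-\omega_i')$. From $|h_i|+|d_i|\le\gamma$ and $h_i\ge-\alpha/2$ we get $\omega_i'\le\gamma^2$ and $\omega_i'\le\frac{20}{19}\omega_i$. As $(1-\gamma^2)^{-1/\gamma^2}\le e/(1-\gamma^2)$,
$$(1-\omega_i')^{-a}-1\le a\omega_i'(1-\gamma^2)^{-a-1}\le\tfrac98(1-\gamma^2)^{-2}a\,\omega_i .$$
Here $v_i^{-\lambda}\le\rho^{-\lambda-2}v_i^2$. By Lemma 2.1 and Assumption 2, the total increase of $\Phi$ due to the factors $1-\omega_i'$ is at most
$$\frac{9\,aE}{8(1-\gamma^2)^2\sigma_{\min}(A)^2}\le\frac{3aE}{4\Gamma}.$$

It remains to account for the factors $1+2h_i$. If $\rho<v_i\le1$, then $0\le h_i\le3\gamma^2(\rho/v_i)^{\lambda+2}$. This factor then gives a decrease of at least
$$\tfrac12av_i^{-\lambda}h_i\ge\frac{aE_i}{6\gamma^2}\ge\frac{aE_i}\Gamma .$$
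If $v_i>1$, then $|h_i|\le\alpha/2$, and this factor adds at most $Ca\alpha$. The sum of the $E_i$ over these last coordinates is at most $\rho^{-q}\alpha^2S/4\le C\alpha n$.

Adding all contributions and using $\frac1{16}\le\Gamma\le6$, we obtain
$$\Phi^+\le\Phi-aE/24+Ca\alpha n .$$

Finally, $\alpha<\gamma$, so some coordinate has $|h_i|+|d_i|=\gamma$. For it, $\gamma^2\le4h_i^2+2\omega_i$, and Lemma 2.1 gives $\gamma^2v_i^2\le6\sum_jv_j^2h_j^2$. By (4.1), $v_i^2\ge\gamma\rho^2$. Hence
$$E\ge\gamma^3\rho^{-\lambda}/6\ge\gamma^5\alpha^{-\lambda/q}/6. \qquad □$$

### 4.3. Complexity analysis

**Theorem 4.1.** *Under Assumptions 1 and 2, every outer iteration ends after at most*
$$e^{C/\gamma}\,n^{\frac{p+1}{p+1+\lambda}},\qquad\lambda=\min\Big\{p-1,\frac1{8\gamma^2}\Big\},$$
*inner iterations.*

**Proof:** By Lemma 4.1 there are at most $C/\gamma^2$ long steps. After each of them, (4.1) and $v^+\ge(1-\gamma)v$ give
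$$\Phi^+\le120\,\gamma^{-1}(1-\gamma)^{-\lambda}n\le e^{C/\gamma}n .$$
At the start of the inner loop, (2.3) gives $\sum v_i^{1-p}\le C(p-1)n$, because the update of $\mu$ only increases $v$. With $r=(p-1)/\lambda\ge1$, the power mean inequality yields $\Phi\le(C\lambda r)^{1/r}n\le C\gamma^{-2}n$.

Now sum Lemma 4.2 over the short steps, using these bounds, Lemma 4.1 and $a\ge\frac1{16}$. This gives
$$\sum_{\text{short}}\alpha^{-\lambda/q}\le e^{C/\gamma}n .$$
By Hölder's inequality, the number of short steps is at most
$$\Big(\sum_{\text{short}}\alpha\Big)^{\frac\lambda{q+\lambda}}\Big(\sum_{\text{short}}\alpha^{-\lambda/q}\Big)^{\frac q{q+\lambda}}\le e^{C/\gamma}n^{\frac q{q+\lambda}}. \qquad □$$

If $8\gamma^2(p-1)\le1$, the exponent in Theorem 4.1 is $(p+1)/(2p)$, the exponent of [4]. If $\gamma^2p\ge1$, it is at most $1-1/(16\gamma^2p)$. Together with Theorem 3.1, this gives the following result.

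**Corollary 4.1.** *Fix $\sigma>1$, $\theta$, $\bar\gamma$ and $\bar\tau$, and let Assumption 1 hold. Let $N$ be the supremum of the number of inner iterations in one outer iteration, over all AVEs of order $n$ with $\sigma_{\min}(A)\ge\sigma$.*

*(a) Fix $\gamma$ with $\gamma\le\frac14$ or $\sigma\ge3/(1-\gamma^2)$. For every fixed $p$ with $\gamma^2p\ge C_0\log p$, and all large $n$,*
$$N=n^{1-\Theta(1/(\gamma^2p))}.$$
*For $p=\frac12\log n$ we have $N=\Theta(n)$. Both lower bounds hold for every fixed $\gamma$, whatever $\sigma$ is.*

*(b) Let $p=\frac12\log n$ and let $\gamma$ depend on $n$. Then $N\le n^{1/2+o(1)}$ if $\gamma^2=1/(8p)$, and $N\ge n^{1-o(1)}$ if $\gamma^2\ge C_0(\log p)/p$.*

**Remark 4.1.** Some lower bound on $\tau$ is needed in Theorem 4.1. Take $A=\sigma I$ and $b=0$, and start on the central path. Then $d=0$, and the common value of the $v_i$ follows a continuous map $F$ with $F(v)=(1+\gamma)v$ near $0$ and $F'(1)=1-\gamma(2p+1)/4$.

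Suppose $\gamma(2p+1)>8$. Then $F(F(v))-v$ is positive near $0$ and negative just below $1$, so $F$ has a cycle $v_1<1<v_2$ of period two. For $\theta=1-v_2^{-2}$ and $\tau<n\min\{\psi(v_1),\psi(v_2)\}$, the inner loop never ends. For large $n$ and $\gamma>8/9$, this covers the values $p=4$ and $\tau=\sqrt n$ that appear in the experiments of [4].

## 5. Conclusion

For $p=\frac12\log n$ and thresholds $22n\le\tau=O(n)$, the bound of $O(\sqrt n\log n)$ steps per outer iteration in [4] does not extend to the practical step size with a fixed damping factor. One outer iteration can take $\Omega(n)$ steps on a very well conditioned equation, and under Assumption 2 this order is exact. The exponent $\frac12$ is restored by taking $\gamma=1/\sqrt{8p}$.

The example has real data and concerns a single outer iteration, started as in Remark 2.1. We leave open whether the same behaviour can be reached from the central path and repeated at every update. It would also be of interest to remove Assumption 2 and the factor $\log p$ in the transition.
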